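\documentclass[12pt,onecolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Dmin}{D_{\min}}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{Estimation of the Rate-Distortion Function,\\ Uniformly in the Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harrison and Kontoyiannis proved, under continuity and compactness assumptions, that the plug-in estimator of a rate-distortion function of fixed order is strongly consistent. We show that consistency holds uniformly over a growing range of orders, so that the plug-in estimates the full rate-distortion function $R(D)$ of a source with memory from a single realization. The range is determined exactly. With $n$ overlapping blocks and a distortion measure whose minimum is zero, it ends at order $(\log n)/(R(D)+D|R'(D+)|)$, and the limit of the estimator beyond that order is also identified. The results cover all stationary and ergodic sources and random fields, general alphabets, unbounded distortion measures, and mixtures of parametric coding distributions. They require only a finite approximation condition that is weaker than the earlier nonparametric assumptions. For bounded distortion measures and sources of finite divergence rate, this condition is replaced by a necessary and sufficient one: first-order consistency for memoryless sources already implies uniform consistency for sources with memory. An example shows that, in general, consistency at every fixed order does not.
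\end{abstract}

\section{Introduction}

Consider a string of observations from a stationary and ergodic source $(X_n)$ whose distribution is unknown. If the alphabet is finite, the entropy rate $h$ can be estimated by $1/m$ times the entropy of the empirical distribution of the first $n$ overlapping $m$-blocks. For this {\bf plug-in estimator} to reach $h$, the block length $m=m_n$ must in general grow with $n$. A theorem of Ornstein and Weiss \cite{OW}, \cite[Sec.~II.3]{Shields} says that it converges to $h$ with probability 1 whenever $m_n\to\infty$ and $m_n\leq(\log n)/h$; see also \cite{Debowski}.

The lossy counterpart of this estimator is $\hat R_{m,n}(D)$, the rate-distortion function per symbol of the same empirical distribution. Harrison and Kontoyiannis \cite[Thms.~4 and 5]{HK} proved that, {\em for fixed $m$} and under continuity and compactness assumptions, it converges to the $m$th-order rate-distortion function $R_m(D)$. They also treated a parametric version in which the coding distributions are restricted. The compression limit of a source with memory is, however, $R(D)=\lim_mR_m(D)$. It is suggested in \cite{HK} that $R(D)$ be estimated by taking $m$ large, but the theorems there justify only an iterated limit. They give no choice of $m_n$ that works for an unknown source.

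Here we solve this {\bf growing-order estimation problem}. Continuity in the source distribution is of little help: however slowly $m_n$ grows, there are ergodic sources whose empirical $m_n$-block distributions do not approach the true ones, even in the $\bar d$-distance \cite{OW}, \cite[Sec.~III.1]{Shields}. Our main result, Theorem~\ref{t:main}, nevertheless gives the almost sure behavior of $\hat R_{m,n}(D)$ for all $m\leq n$ simultaneously. Theorem~\ref{t:fixed} weakens the assumptions needed at a fixed order, and Theorem~\ref{t:iff} gives a necessary and sufficient condition on the distortion measure.

Three consequences are easy to state. In each, the source is stationary and ergodic, $m_n\to\infty$, $m_n\leq n$, and $\Dmin:=\inf\{D:R_1(D)<\infty\}$.

\vskip1ex
\begin{cor}\label{c:finite}
If the reproduction alphabet $\hat A$ is finite and $|\hat A|^{m_n}\leq n$, then $\hat R_{m_n,n}(D)\to R(D)$ with probability 1 for each $D>\Dmin$.
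\end{cor}
\vskip1ex
\begin{cor}\label{c:metric}
Let both alphabets be the same complete separable metric space, let the distortion be the $p$th power of the distance, and let $X_1$ have a finite $p$th moment. For each $D>0$, $\hat R_{m_n,n}(D)\to R(D)$ with probability 1 if and only if
\[ \limsup_{n\to\infty}\ \frac{m_n}{\log n}\,\bigl[R(D)+D|R'(D+)|\bigr]\leq1 . \]
\end{cor}
\vskip1ex
\begin{cor}\label{c:self}
Let the distortion measure be bounded and measurable. Suppose that for every memoryless source the first-order plug-in is strongly consistent at all but at most one $D$. If $m_n=o(\log n)$, then $\hat R_{m_n,n}(D)\to R(D)$ with probability 1 for each $D>\Dmin$ and every source with $\sup_k I(X_{k+1};X_1^k)<\infty$.
\end{cor}
\vskip1ex

By analogy with the lossless case one might expect the critical order to be $(\log n)/R(D)$. Corollary~\ref{c:metric} shows that the plug-in breaks down earlier, at an order governed by the intercept of the tangent to the curve.

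The main results are stated in Section~\ref{s:results}. Section~\ref{s:examples} derives the corollaries and gives an example of failure, Section~\ref{s:further} treats random fields, and Section~\ref{s:proofs} contains the proofs.

The work following \cite{HK} that we know of concerns independent samples in a fixed dimension. Yang {\em et al.}\ \cite{YENM} give finite-sample bounds for subgaussian sources under squared error. Lei {\em et al.}\ \cite{LHB} prove consistency of a neural estimator, and they observe that the empirical curve is inaccurate in high dimensions because it cannot rise above $\log n$. For sources with memory, the lengths of universal lossy codes give consistent estimates of $R(D)$ of a different kind; see \cite{OS} for finite alphabets and \cite{Kieffer} for the underlying sample converses.

Several ideas in the proofs are borrowed. The overall plan, that an estimate which is too small would yield a code which is too good, comes from \cite{OW,OS}. The weights in Lemma~\ref{l:weights} combine the lower bound of Wyner and Ziv \cite{WZ} with the use of Kuhn-Tucker conditions in pointwise converses \cite{Kont}. Lemma~\ref{l:exp} uses an approximation familiar from large deviations for $U$-statistics \cite{ES}. The random list in Section~\ref{s:prop} is a discrete form of a construction in \cite{LEG}.

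\section{Main Results}\label{s:results}

The source alphabet $A$ and the reproduction alphabet $\hat A$ are Borel spaces, and $\rho:A\times\hat A\to[0,\infty)$ is measurable. We write $\rho_m$ for the average distortion between two $m$-blocks. The source is always stationary and ergodic, with $X_1^m\sim P_m$ and $P:=P_1$. Logarithms are natural and $H(\cdot\|\cdot)$ is relative entropy. A statement holds {\em with probability 1} (w.p.1) if it holds on a measurable set of probability 1.

\subsection{Estimation Problems and Plug-in Estimators}

Let $\{Q_\theta:\theta\in\Theta\}$ be a family of distributions on $\hat A$, indexed measurably by a Borel space $\Theta$. The coding distributions allowed at order $m$ form the set $\mathcal Q_m$ of all mixtures
\[ Q=\int Q_{\theta_1}\times\dots\times Q_{\theta_m}\ \nu(d\theta_1^m), \]
where $\nu$ is any distribution on $\Theta^m$. Thus the letters come from the given family, and their parameters may have arbitrary memory. For a distribution $\mu$ on $A^m$ put
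\[ R_m(\mu,D):=\frac1m\inf_{Q\in\mathcal Q_m}\ \inf_W H(W\|\mu\times Q), \]
where $W$ ranges over the distributions on $A^m\times\hat A^m$ with first marginal $\mu$ and $E_W\rho_m\leq D$.

In the {\bf nonparametric problem}, $\Theta=\hat A$ and $Q_y$ is the point mass at $y$. Then $\mathcal Q_m$ contains all distributions and $R_m(\mu,D)$ is the usual rate-distortion function. If the family is closed under mixtures, $R_1$ is the parametric function $R_1^\Theta$ of \cite{HK}.

The targets and the {\bf plug-in estimator} are
\[ R_m(D):=R_m(P_m,D),\quad R(D):=\inf_mR_m(D),\quad
\hat R_{m,n}(D):=R_m\Bigl(\frac1n\sum_{i=1}^n\delta_{X_i^{i+m-1}},D\Bigr). \]
All of these functions are convex and nonincreasing. Moreover $R_m\to R$, and each $R_m$ is finite for $D>\Dmin$ and infinite for $D<\Dmin$; see \eqref{e:sub}.

For $s\geq0$ define
\[ \rho^s(x,\theta):=-\log\int e^{-s\rho(x,y)}Q_\theta(dy),\qquad
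\Lambda(s):=E\inf_\theta\rho^s(X_1,\theta), \]
and $F_m(s):=\inf_{D\geq0}[R_m(D)+sD]$. In the nonparametric problem $\rho^s=s\rho$ and $\Lambda(s)=sD_*$, where $D_*:=E\inf_y\rho(X_1,y)$.

\subsection{Consistency}

We will assume {\em one} of the following two conditions. Each is required of the function $\ell=\rho^s\wedge M$, for every $s>0$ and all $M$ sufficiently large (depending on $s$).

\begin{itemize}
\item[C1.] For each $\epsilon>0$ there are a finite $B\subseteq\Theta$ and a measurable $g\geq0$ with $Eg(X_1)\leq\epsilon$, such that every $\theta$ admits a $b\in B$ with $\ell(\cdot,b)\leq\ell(\cdot,\theta)+g$.
\item[C2.] There are a distribution $\mu_0$ on $A$ and a constant $c_0$ such that $P_n\ll\mu_0^n$ for all $n$ and
\begin{equation}\label{e:div}
\limsup_{n\to\infty}\frac1n\log\frac{dP_n}{d\mu_0^n}(X_1^n)\leq c_0\quad\text{w.p.1.}
\end{equation}
In addition, whenever $(\xi_t)$ are i.i.d.\ with a bounded density with respect to $\mu_0$,
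\begin{equation}\label{e:zero}
\lim_{j\to\infty}E\inf_\theta\frac1j\sum_{t=1}^j\ell(\xi_t,\theta)=\inf_\theta E\ell(\xi_1,\theta).
\end{equation}
\end{itemize}

Condition C1 places no restriction on the memory of the source. We show in Section~\ref{s:alt} that it holds in each of the following cases, and in the first three it holds for {\em every} family $\{Q_\theta\}$.
\begin{itemize}
\item[S1.] $A$ is countable or $\hat A$ is finite.
\item[S2.] $A=\hat A$ is a complete separable metric space and $\rho=f(\mathrm{dist})$, where $f$ is continuous and has a limit in $[0,\infty]$ at infinity.
\item[S3.] $\hat A$ is a metric space and each $\rho(x,\cdot)$ is continuous. For all $\epsilon,M>0$ there is a $K\subseteq A$ with $P(K)>1-\epsilon$ such that $\bigcup_{x\in K}\{y:\rho(x,y)\leq M\}$ is relatively compact.
\item[S4.] $\Theta$ is a compact metric space and each $\rho^s(x,\cdot)$ is continuous.
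\end{itemize}
Case S3 consists of the assumptions N1 and N2 under which \cite{HK} treats the nonparametric problem, and S4 is assumption A1 of \cite{HK} with a compact parameter space.

In C2, \eqref{e:div} holds whenever the divergence rate $\sup_nn^{-1}H(P_n\|\mu_0^n)$ is finite, because the normalized log-density then converges to that rate w.p.1 \cite{Barron}.

The first theorem concerns a fixed order. Apart from the single point $\Dmin$, it contains the nonparametric corollaries of \cite{HK}.

\vskip1ex
\begin{thm}\label{t:fixed}
Under C1 or C2, w.p.1,
\[ \liminf_{n\to\infty}\hat R_{m,n}(D)\geq R_m(D+)\quad\text{for all $m\geq1$ and $D\geq0$.} \]
For each $m$ and each $D\neq\Dmin$, $\hat R_{m,n}(D)\to R_m(D)$ w.p.1. The case $\Dmin=\infty$ is included.
\end{thm}
\vskip1ex

To describe all orders at once, fix $D>\Dmin$ and define, for $c\geq0$,
\begin{align*}
T_m(D,c)&:=\sup_{s\geq0}\bigl[\min\{F_m(s),\,c+\Lambda(s)\}-sD\bigr],\\
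G(D)&:=\min\bigl\{R(D)+sD-\Lambda(s):\ |R'(D+)|\leq s\leq|R'(D-)|\bigr\}.
\end{align*}
In the nonparametric problem, $T_m(\cdot,c)$ is the lower convex envelope of the curve $R_m$ and the point $(D_*,c)$, and
\begin{equation}\label{e:G}
G(D)=R(D)+(D-D_*)|R'(D+)|.
\end{equation}
With $c=(\log n)/m$, the extra point represents the code that spends one word on each observed block.

\vskip1ex
\begin{thm}\label{t:main}
Assume C1 or C2 and let $D>\Dmin$. Then
\begin{equation}\label{e:profile}
\max_{1\leq m\leq n}\Bigl|\hat R_{m,n}(D)-T_m\Bigl(D,\frac{\log n}m\Bigr)\Bigr|\to0\quad\text{w.p.1.}
\end{equation}
For any integers $1\leq m_n\leq n$, we have
\begin{equation}\label{e:unif}
\max_{1\leq m\leq m_n}\bigl|\hat R_{m,n}(D)-R_m(D)\bigr|\to0\quad\text{w.p.1}
\end{equation}
if and only if
\begin{equation}\label{e:thr}
\liminf_{n\to\infty}\frac{\log n}{m_n}\geq G(D).
\end{equation}
If \eqref{e:thr} holds and $m_n\to\infty$, then $\hat R_{m_n,n}(D)\to R(D)$ w.p.1. If \eqref{e:thr} fails, then $\liminf_n\hat R_{m_n,n}(D)<R(D)$ w.p.1.
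\end{thm}
\vskip1ex

In particular, any $m_n\to\infty$ with $m_n=o(\log n)$ can be used without knowledge of the source. The next theorem shows that, for bounded distortion measures, the requirement \eqref{e:zero} cannot be weakened.

\vskip1ex
\begin{thm}\label{t:iff}
In the nonparametric problem, let $\rho$ be bounded and let $\mu_0$ be any distribution on $A$. The following are equivalent.
\begin{itemize}
\item[(a)] For every memoryless source whose marginal has a bounded density with respect to $\mu_0$, $\hat R_{1,n}(D)$ is strongly consistent at all but at most one $D$.
\item[(b)] Equation \eqref{e:zero} holds with $\ell=\rho$ for every such source.
\item[(c)] The conclusions of Theorems~\ref{t:fixed} and~\ref{t:main} hold for every stationary and ergodic source that satisfies \eqref{e:div} for some $c_0$.
\end{itemize}
\end{thm}
\vskip1ex

We make no claim about growing orders at $D=\Dmin$. Nor do our results replace \cite[Thm.~5]{HK} for first-order families that are not closed under mixtures.

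\section{Examples}\label{s:examples}

The examples concern the nonparametric problem unless a family is specified.

\subsection{Discrete Alphabets}

If $\hat A$ is finite, S1 holds. Sending the best letter for each source symbol shows that $F_1(s)\leq\log|\hat A|+sD_*$. Hence $G(D)\leq\log|\hat A|$, which proves Corollary~\ref{c:finite}. For fair coin flips under Hamming distortion, \eqref{e:G} gives $G(D)=\log(2-2D)$ for $0<D<1/2$. At $D=1/4$ the critical order is about $2.47\log n$, whereas $(\log n)/R(D)$ is about $7.64\log n$.

If $A$ is countable, Theorems~\ref{t:fixed} and~\ref{t:main} apply to every distortion measure. The growth condition on $\rho$ used for countable alphabets in \cite[Sec.~III-A]{HK} is not needed.

\subsection{Continuous Alphabets}

In Corollary~\ref{c:metric}, S2 holds and $D_*=0$. By separability and the moment condition, finite quantizers achieve arbitrarily small distortion, so $\Dmin=0$. The corollary follows from \eqref{e:G}. Local compactness plays no role, so the letters may be waveforms in $L^2[0,1]$. For a Gaussian source with a spectral density, under squared error and at water level $\vartheta$, the slope of $R$ is $-1/(2\vartheta)$ and $G(D)=R(D)+D/(2\vartheta)$ wherever $R(D)>0$. The theorems also apply on $\mathbb R$ when the $Q_\theta$ are Gaussian with any Borel restriction on their means and variances.

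\subsection{Discontinuous Distortion Measures}

Corollary~\ref{c:self} follows from Theorem~\ref{t:iff} with $\mu_0=P$, since $H(P_n\|P^n)=\sum_{k<n}I(X_{k+1};X_1^k)$. For instance, take $\rho(x,y)=\ind\{\|x-y\|>r\}$ on a Euclidean space. Empirical measures converge uniformly over balls \cite{VC}, so (b) holds. Theorem~\ref{t:main} then applies to every ergodic Markov chain with $I(X_1;X_2)<\infty$.

\subsection{Failure at Growing Orders}

Given any $m_n\to\infty$ with $m_n\leq n$, we construct a source and a $\{0,1\}$-valued distortion measure such that \eqref{e:zero} holds and the plug-in is consistent at every fixed order, but $\hat R_{m_n,n}$ is inconsistent.

Set $a_1=1$. Recursively choose increasing $n_k$ with $m_{n_k}\geq ka_k$, and $a_{k+1}>a_k$ with $2^{a_{k+1}}\geq2^{k+1}n_k$. Let $U$ be a uniformly distributed 2-adic integer, let $(\beta_t)$ be independent fair bits, independent of $U$, and put $X_t=(U+t,\beta_t)$. This source is stationary and ergodic. The reproduction letters are the bits $y=0,1$, with distortion $\ind\{\beta\neq y\}$ at $x=(u,\beta)$, and the pairs $(k,z)$, with distortion $\ind\{u\notin C_{k,z}\}$. Here $C_{k,z}$ is the finite set of 2-adic integers whose digits agree with those of $z$ outside positions $a_k,\dots,a_{k+1}-1$.

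Two independent samples almost surely lie in no common $C_{k,z}$, so \eqref{e:zero} holds with $\mu_0=P$. A channel of finite mutual information almost surely pays distortion 1 whenever it uses a pair, so pairs may be replaced by the bit 0. Thus every $R_m$ is the rate-distortion function of a fair coin, which is positive on $(0,1/2)$.

Among $n$ consecutive values of $U+t$, the fraction in any one $C_{k,z}$ is at most
\[ \eta_n:=\sup_k\min\{2^{a_{k+1}}/n,\ 2^{-a_k}+1/n\}\to0. \]
Fix $m$, and consider a channel with empirical input and mutual information at most $m\log2$. By data processing, the probability that it uses a pair with zero distortion at a given position is at most $(m+1)\log2/\log(1/\eta_n)$. Replacing pairs by 0 therefore adds only $o(1)$ to the distortion. Consistency at order $m$ follows from that of the binary plug-in.

On the other hand, with probability at least $1-2^{-k}$, the numbers $U+1,\dots,U+2n_k$ agree in all digits from position $a_{k+1}$ on. A single word then reproduces, with zero distortion, all those among the first $n_k$ blocks of length $m_{n_k}$ whose starting times lie in a given class modulo $2^{a_k}$. By Borel-Cantelli, w.p.1, $\hat R_{m_{n_k},n_k}(D)\leq(\log2)/k$ for all large $k$ and all $D$. So \eqref{e:div} cannot be removed from C2.

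\section{Further Results}\label{s:further}

\subsection{Random Fields}

Let $(X_t:t\in\mathbb Z^d)$ be stationary and ergodic, and write $[m]:=\{0,\dots,m-1\}^d$. Let $P_m$ be the distribution of $X_{[m]}$, and form the empirical distribution of the patches $X_{i+[m]}$, $i\in[n]$. Define $R_m$, $R$ and $\hat R_{m,n}$ as before, per site. In \eqref{e:div}, use the cube $[n]$ and normalize by $n^d$.

\vskip1ex
\begin{thm}\label{t:field}
Theorems~\ref{t:fixed}, \ref{t:main} and~\ref{t:iff} hold for random fields, with $(\log n^d)/m^d$ in place of $(\log n)/m$.
\end{thm}

\subsection{Nonstationary Sources}

As observed in \cite{HK}, an almost sure statement passes to any source whose distribution is absolutely continuous with respect to the stationary one. Theorems~\ref{t:fixed} and~\ref{t:main} therefore also cover ergodic Markov chains started from a distribution that has a density with respect to $P$.

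\section{Proofs}\label{s:proofs}

We work on $\mathbb Z^d$ throughout, which also proves Theorem~\ref{t:field}. For $d=1$, extend the source to negative times and shift indices by one. We always take $m\leq n$ and write
\[ N:=n^d,\qquad v:=m^d. \]
All the blocks in the sample lie in $[2n]$.

Convexity in $D$ follows from the joint convexity of relative entropy and the convexity of $\mathcal Q_m$. For $k\leq m$, split $[m]$ into $\lfloor m/k\rfloor^d$ cubes of side $k$ and the remaining single sites. The cubes cover a fraction $\beta=\beta(k,m)$ of the sites, and $\beta\to1$ as $m\to\infty$. We have
\begin{equation}\label{e:sub}
R_1/v\leq R_m\leq\beta R_k+(1-\beta)R_1 .
\end{equation}
The right inequality comes from a product of channels over the pieces, and the left from restricting a channel to a site of least expected distortion. Hence $R_m\leq R_1$ and $R_m\to R$.

For a measurable $\ell:A\times\Theta\to[0,\infty)$, a word $\theta\in\Theta^{[m]}$ and a distribution $\nu$ on $\Theta^{[m]}$, put
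\[ \Delta_i(\theta):=\sum_{u\in[m]}\ell(X_{i+u},\theta_u),\qquad
\phi_i(\nu):=-\log\int e^{-\Delta_i(\theta)}\nu(d\theta), \]
\[ \Phi_m(\ell):=\frac1v\inf_\nu E\phi_0(\nu),\qquad
\hat\Phi_{m,n}(\ell):=\frac1{Nv}\inf_\nu\sum_{i\in[n]}\phi_i(\nu). \]
Write $\Phi:=\inf_m\Phi_m$ and $\ell_*:=\inf_\theta\ell(\cdot,\theta)$. The $\Phi_m$ also satisfy \eqref{e:sub}, so $\Phi_m\to\Phi$. Clearly $E\ell_*\leq\Phi$.

The Gibbs variational formula states that, for measurable $f\geq0$,
\[ \inf_W[H(W\|\mu\times Q)+E_Wf]=-\int\log\Bigl(\int e^{-f(x,y)}Q(dy)\Bigr)\mu(dx), \]
where $W$ has first marginal $\mu$. For $s>0$ it gives
\[ F_m(s)=\Phi_m(\rho^s),\qquad
\hat F_{m,n}(s):=\inf_{D\geq0}[\hat R_{m,n}(D)+sD]=\hat\Phi_{m,n}(\rho^s). \]
By convex duality,
\begin{equation}\label{e:dual}
R_m(D+)=\sup_{s>0}[F_m(s)-sD],\qquad \hat R_{m,n}(D+)=\sup_{s>0}[\hat F_{m,n}(s)-sD].
\end{equation}
Most of the work lies in the following statement.

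\vskip1ex
\begin{prop}\label{p:lag}
Assume C1 or C2, and let $\ell=\rho^s$ with $s>0$. Then, w.p.1, $\liminf_n\hat\Phi_{m,n}\geq\Phi_m$ for every $m$. If $\Phi_1<\infty$, then also
\[ \max_{m\leq n}\Bigl|\hat\Phi_{m,n}-\min\Bigl\{\Phi_m,\ \frac{\log N}v+E\ell_*\Bigr\}\Bigr|\to0\quad\text{w.p.1.} \]
\end{prop}

\subsection{Measurability and Ergodic Averages}

Since all spaces are Borel, an infimum or supremum over $\theta$ of a jointly measurable function is universally measurable. Its integrals are therefore defined, and it agrees almost surely with a measurable function under any given distribution.

Let $f_t$ denote the shift by $t$ of an integrable function $f$ of the source. Then
\begin{equation}\label{e:erg}
\max_{u\in[n]}\Bigl|\frac1N\sum_{i\in[n]}f_{i+u}-Ef\Bigr|\to0\quad\text{w.p.1.}
\end{equation}
Indeed, we may assume $f\geq0$. By the pointwise ergodic theorem \cite[Ch.~6]{Krengel}, the averages over the dilates of a fixed box with a corner at the origin converge to $Ef$. Inclusion-exclusion extends this to all boxes in $[0,2]^d$ with rational corners. Enclosing each $u+[n]$ between dilates of two boxes from a fine finite grid gives \eqref{e:erg}.

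\subsection{Truncation}

\begin{lem}\label{l:trunc}
For any $\ell$ and $m$, $\Phi_m(\ell\wedge M)\uparrow\Phi_m(\ell)$ as $M\to\infty$. If $\Phi_1(\ell)<\infty$, the convergence is uniform in $m$.
\end{lem}

\begin{IEEEproof}
Suppose first that $\psi(x):=-\log\int e^{-\ell(x,\theta)}\nu_0(d\theta)$ is $P$-integrable for some $\nu_0$. For $0<\eta<1$,
\[ (1-\eta)e^{-\ell}+\eta e^{-\psi}\geq(1-\eta)\,e^{-\ell\wedge M}\,e^{-(\psi-\log\eta-M)^+}. \]
To check this, keep only the first term on the left if $\ell\leq M$, and only the second otherwise. Given $\nu$ on $\Theta^{[m]}$, modify it by redrawing each letter from $\nu_0$, independently, with probability $\eta$. Multiplying the inequality over the sites gives
\[ \Phi_m(\ell)\leq\Phi_m(\ell\wedge M)-\log(1-\eta)+E(\psi-\log\eta-M)^+ . \]
Let $M\to\infty$ and then $\eta\to0$.

Since $\Phi_m\geq\Phi_1/v$, it remains to show that $\sup_M\Phi_1(\ell\wedge M)<c<\infty$ implies $\Phi_1(\ell)<\infty$. There are functions $f_j=\int e^{-\ell(\cdot,\theta)}\nu_j(d\theta)$ with $E[-\log(f_j+e^{-j})]\leq c$. By convexity this bound survives if $f_j$ is replaced by a convex combination of $f_j,f_{j+1},\dots$. By weak compactness in $L^2(P)$ and Mazur's lemma, we may thus assume that $f_j\to f$ almost everywhere. Fatou's lemma gives $E[-\log f]\leq c$, so $f>0$ almost everywhere. Pass to a subsequence with $P(f_j<f/2)\leq2^{-j}$. The first $j=\tau(x)$ with $f_j(x)\geq f(x)/2$ is integrable, and $\sum_j2^{-j}f_j\geq2^{-\tau-1}f$. The mixture $\sum_j2^{-j}\nu_j$ therefore shows that $\Phi_1(\ell)<\infty$.
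\end{IEEEproof}

\subsection{Reduction to Finitely Many Parameters}

In this subsection $0\leq\ell\leq M$. For finite $B\subseteq\Theta$, the loss caused by restricting to $B$ is
\[ \Gamma_B(x_1^L):=\min_{b\in B}\sum_{t=1}^L\ell(x_t,b)-\inf_{\theta\in\Theta}\sum_{t=1}^L\ell(x_t,\theta). \]

\begin{lem}\label{l:exp}
Suppose \eqref{e:zero} holds for all bounded densities with respect to $\mu_0$. For each $\lambda>0$ there are a finite $B$ and a constant $c_1\geq1$ such that $\int e^{\lambda\Gamma_B}d\mu_0^L\leq c_1e^{4L}$ for all $L$.
\end{lem}

\begin{IEEEproof}
For a symmetric function $f$ on $A^j$ and a sample of size $L\geq j$, let $U(f)$ be the average of $f$ over all subsamples of size $j$. Put $\alpha_j(x_1^j):=\inf_\theta j^{-1}\sum_t\ell(x_t,\theta)$ and
\[ a_j(\mu):=\int\alpha_j\,d\mu^j,\qquad a_B(\mu):=\inf_{b\in B}\int\ell(x,b)\,\mu(dx). \]
Since $\alpha_L\geq U(\alpha_j)$, the sequence $a_j$ is nondecreasing, and $a_j\leq a_\Theta$. Coordinatewise coupling shows that $a_j$ and $a_\Theta$ are $M$-Lipschitz in total variation. Thus \eqref{e:zero} gives $a_j(\mu)\uparrow a_\Theta(\mu)$ for every $\mu\ll\mu_0$.

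Let $\mathcal K:=\{\mu:H(\mu\|\mu_0)\leq2\lambda M\}$. Its densities form a closed, convex, uniformly integrable set, which is weakly compact in $L^1(\mu_0)$. Call $\psi:A^j\to[0,M]$ a {\em step function} if it is symmetric and constant on products of cells of a finite measurable partition of $A$. Every symmetric, universally measurable $f:A^j\to[0,M]$ is an $L^1(\mu_0^j)$ limit of step functions. The convergence also holds in $L^1(\mu^j)$, uniformly over $\mu\in\mathcal K$, because for every $t>0$
\[ \int|f-\psi|\,d\mu^j\leq\frac1t\Bigl[2j\lambda M+\log\int e^{t|f-\psi|}d\mu_0^j\Bigr]. \]
It follows that $a_j$ is weakly continuous on $\mathcal K$, as is $a_B$ for finite $B$.

The functions $a_B-a_j$ are directed downward and have pointwise infimum 0. By Dini's theorem there are a finite $B$ and a $j$ with $a_B-a_j\leq1/\lambda$ on $\mathcal K$. Increase $j$ so that $M|B|/\sqrt j\leq1/\lambda$, and set $\gamma(x_1^j):=\Gamma_B(x_1^j)/j$. Then $\int\gamma\,d\mu^j\leq1/\lambda$ on $\mathcal K$. For each $b$, the mean of $\ell(\cdot,b)$ over a random $j$-subsample has standard deviation at most $M/\sqrt j$. Together with $\alpha_L\geq U(\alpha_j)$, this gives
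\begin{equation}\label{e:U}
\Gamma_B(x_1^L)\leq L\,U(\gamma)+L/\lambda\qquad(L\geq j).
\end{equation}

Choose a step function $\psi$, on a partition with $r$ cells, such that $\int\psi\,d\mu^j\leq2/\lambda$ on $\mathcal K$ and $\int e^{4j\lambda|\gamma-\psi|}d\mu_0^j\leq2$. Now let the sample have distribution $\mu_0^L$. A $U$-statistic is an average of means of $\lfloor L/j\rfloor\geq L/(2j)$ independent terms \cite{Hoeffding}, so Jensen's inequality gives
\[ Ee^{2\lambda LU(|\gamma-\psi|)}\leq2^L. \]
Let $\tilde\mu$ give each cell its empirical frequency and be proportional to $\mu_0$ within cells. Comparing sampling with and without replacement, $U(\psi)\leq\int\psi\,d\tilde\mu^j+Mj^2/L$. By the method of types, $\Prob\{\tilde\mu\notin\mathcal K\}\leq(L+1)^re^{-2\lambda ML}$. Hence
\[ Ee^{2\lambda LU(\psi)}\leq e^{2\lambda Mj^2}\bigl[e^{4L}+(L+1)^r\bigr]. \]
These two bounds, \eqref{e:U} and the Cauchy-Schwarz inequality prove the claim for $L\geq j$. For $L<j$ use $\Gamma_B\leq Mj$.
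\end{IEEEproof}

\vskip1ex
A {\em packing} is a collection of pairwise disjoint subsets of $[2n]$. The next lemma is the only place where C1 or C2 enters the proof of Proposition~\ref{p:lag}.

\vskip1ex
\begin{lem}\label{l:pack}
Suppose C1 or C2 holds for $\ell$. For each $n$ let $\Pi_n$ be a nonrandom family of at most $e^{cN}$ packings, where $c$ is a constant. For each $\epsilon>0$ there are a finite $B$ and a constant $c_2$ such that, w.p.1, for all large $n$,
\[ \sum_{S\in\pi}\Gamma_B(X_S)\leq\epsilon N+c_2|\pi|\quad\text{for all }\pi\in\Pi_n. \]
\end{lem}

\begin{IEEEproof}
Under C1, choose $B$ and $g$ with $Eg<2^{-d}\epsilon$. The sum is at most $\sum_{t\in[2n]}g(X_t)$, and the ergodic theorem applies.

Under C2, the density of $X_{[2n]}$ with respect to the product of copies of $\mu_0$ is eventually at most $e^{c'N}$, w.p.1, for a constant $c'>0$. Apply Lemma~\ref{l:exp} with $\lambda\epsilon=c+c'+2^{d+2}+1$, and put $c_2=(\log c_1)/\lambda$. Under the product measure the terms of the sum are independent, so a given $\pi$ violates the bound with probability at most $e^{(2^{d+2}-\lambda\epsilon)N}$. Under the source distribution, the event that some $\pi$ violates it while the density is at most $e^{c'N}$ thus has probability at most $e^{-N}$. Borel-Cantelli completes the proof.
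\end{IEEEproof}

\subsection{Kuhn-Tucker Weights}

\begin{lem}\label{l:weights}
Let $\ell$ be bounded, $B\subseteq\Theta$ finite and $\epsilon>0$. For all large $m$ there are positive random variables $V_{i,m}$, with $V_{i,m}$ the shift of $V_{0,m}$ by $i$, such that:
\begin{itemize}
\item[(i)] $\lim_m v^{-1}\log V_{0,m}>\Phi(\ell)-2\epsilon$ w.p.1;
\item[(ii)] if $I$ is finite, the cubes $i+[m]$, $i\in I$, are disjoint, and $b^i\in B^{[m]}$ are nonrandom words, then $E\prod_{i\in I}V_{i,m}e^{-\Delta_i(b^i)}\leq1$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $Z_t(b)$ be $\ell(X_t,b)$ rounded down to a multiple of $\epsilon$. The field $Z_t=(Z_t(b))_{b\in B}$ is stationary and finite-valued. Let $h$ be its entropy per site, and choose $k$ with $H(Z_{[k]})<k^d(h+\epsilon)$. Let $p$ be the distribution of $Z_{[k]}$. For a block $z$ and $b\in B^{[k]}$ write $z(b):=\sum_{u\in[k]}z_u(b_u)$.

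Among the functions $f(z)=\sum_b\nu(b)e^{-z(b)}$, with $\nu$ a distribution on $B^{[k]}$, choose one that minimizes $E[-\log f(Z_{[k]})]$. The minimum is at least $k^d(\Phi-\epsilon)$. Differentiating in the direction of the point mass at $b$ gives
\begin{equation}\label{e:KT}
\sum_zp(z)\frac{e^{-z(b)}}{f(z)}\leq1\quad\text{for all }b\in B^{[k]}.
\end{equation}

Let $\mathcal F_t$ be generated by the blocks $Z_{t+kq+[k]}$ with $q\in\mathbb Z^d$ lexicographically negative. Let $p_t$ be the conditional distribution of $Z_{t+[k]}$ given $\mathcal F_t$. Define
\[ w_t:=\frac{p(z)}{f(z)p_t(z)}\bigg|_{z=Z_{t+[k]}},\qquad
V_{i,m}:=\prod_{t:\ t+[k]\subseteq i+[m]}w_t^{1/k^d}. \]
The entropy per site of a stationary finite-valued field equals the conditional entropy of one site given its lexicographic past \cite[Sec.~15.2]{Georgii}. Applied to the field of nonoverlapping $k$-blocks, this gives $H(Z_{[k]}|\mathcal F_0)=k^dh$. Thus $\log w_0$ is integrable, with
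\[ E\log w_0\geq k^d(\Phi-\epsilon)-H(Z_{[k]})+k^dh>k^d(\Phi-2\epsilon), \]
and (i) follows from the ergodic theorem.

For (ii), let $b_u$ be the letter that the words $b^i$ assign to the site $u$. For $r\in[k]$ let $Y_r$ be the product of
\[ w_t\exp\Bigl(-\sum_{u\in t+[k]}Z_u(b_u)\Bigr) \]
over those $t\equiv r\pmod k$ for which $t+[k]$ lies inside one of the cubes. By \eqref{e:KT}, the factor at $t$ has conditional mean at most 1 given $\mathcal F_t$. The lexicographically earlier factors are $\mathcal F_t$-measurable, so $EY_r\leq1$. Each site occurs at most once in the exponent of each $Y_r$, and $0\leq Z_u(b)\leq\ell(X_u,b)$. The product in (ii) is therefore at most $\prod_rY_r^{1/k^d}\leq k^{-d}\sum_rY_r$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{p:lag}}\label{s:prop}

\subsubsection{Upper Bound}

Suppose $\Phi_1<\infty$. For each observed block choose a word that nearly minimizes $\Delta_i$, and give each choice mass $1/N$. With \eqref{e:erg} this shows that
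\[ \hat\Phi_{m,n}\leq v^{-1}\log N+E\ell_*+o(1), \]
uniformly in $m\leq n$.

Next fix $\epsilon>0$ and $k$, and choose $\nu_k$ and $\nu_1$ that attain $\Phi_k$ and $\Phi_1$ to within $\epsilon$. Use their product over the pieces in \eqref{e:sub}. By \eqref{e:erg},
\[ \hat\Phi_{m,n}\leq\beta\Phi_k+(1-\beta)\Phi_1+\epsilon+o(1), \]
uniformly in $k\leq m\leq n$. If $\Phi_k\leq\Phi+\epsilon$, the right side is at most $\Phi_m+3\epsilon+o(1)$ for all but finitely many $m$. For each remaining $m$ take $k=m$. This proves the upper bound.

For the lower bounds, note that $\hat\Phi_{m,n}(\ell)\geq\hat\Phi_{m,n}(\ell\wedge M)$ and $E(\ell_*\wedge M)\uparrow E\ell_*$. By Lemma~\ref{l:trunc} we may replace $\ell$ by $\ell\wedge M$ with $M$ large. From now on $0\leq\ell\leq M$.

\subsubsection{Lower Bound at a Fixed Order}

Apply Lemma~\ref{l:pack} to all packings that consist of a single set. We claim that, w.p.1, for large $n$ and all weights $p_t\in[0,1]$, $t\in[2n]$,
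\begin{equation}\label{e:wt}
\min_{b\in B}\sum_tp_t\ell(X_t,b)\leq\inf_\theta\sum_tp_t\ell(X_t,\theta)+2\epsilon N.
\end{equation}
To see this, hold the data fixed and form a random set $S$ by including each $t$ independently with probability $p_t$. The left side exceeds $E\min_{b\in B}\sum_{t\in S}\ell(X_t,b)$ by at most $M|B|\sqrt{2^dN}$. Also $\Gamma_B(X_S)\leq\epsilon N+c_2$, and the expectation of an infimum is at most the infimum of the expectations. This proves \eqref{e:wt}.

Given $\nu$, let $r_i(\theta):=e^{\phi_i(\nu)-\Delta_i(\theta)}$. This is a probability density with respect to $\nu$, bounded by $e^{Mv}$. Let $b(\theta)\in B^{[m]}$ be the first minimizer of $\sum_ir_i(\theta)\Delta_i(b)$ in a fixed ordering. Applying \eqref{e:wt} at each of the $v$ positions gives
\[ \sum_{i\in[n]}r_i(\theta)\bigl[\Delta_i(b(\theta))-\Delta_i(\theta)\bigr]\leq2\epsilon Nve^{Mv}. \]
If $\nu'$ is the image of $\nu$ under $b(\cdot)$, Jensen's inequality gives
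\[ \phi_i(\nu')\leq\phi_i(\nu)+\int r_i(\theta)\bigl[\Delta_i(b(\theta))-\Delta_i(\theta)\bigr]\nu(d\theta). \]
So restricting $\nu$ to $B^{[m]}$ increases $\hat\Phi_{m,n}$ by at most $2\epsilon e^{Mv}$. On the compact simplex of distributions on $B^{[m]}$, the functions $\phi_i$ have a common Lipschitz constant, so their averages converge uniformly w.p.1. Thus $\liminf_n\hat\Phi_{m,n}\geq\Phi_m-2\epsilon e^{Mv}$. Let $\epsilon\downarrow0$.

\subsubsection{Lower Bound at Large Orders}

Fix $0<\epsilon<1$. We will find an $m_0$ such that, w.p.1, for all large $n$ and all $m_0\leq m\leq n$,
\begin{equation}\label{e:goal}
\hat\Phi_{m,n}\geq\tau-(M+7)\epsilon,\qquad\tau:=\min\{\Phi,\ v^{-1}\log N+E\ell_*\}.
\end{equation}
Since $\Phi_m\to\Phi$, this and the fixed-order bound will complete the proof. We first construct the event of probability 1, and then consider an arbitrary, data-dependent $\nu$.

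Put $K:=\lfloor\min\{e^{Mv},N/v^2\}\rfloor$. For $r\in[m]$ let $I_r:=\{i\in[n]:i\equiv r\pmod m\}$. The cubes $i+[m]$, $i\in I_r$, are disjoint, so $|I_r|\leq2^dN/v$. A labeling $J:I_r\to\{0,1,\dots,K\}$ determines the packing
\[ S_{j,u}:=\{i+u:\ i\in I_r,\ J(i)=j\},\qquad1\leq j\leq K,\ u\in[m], \]
which has at most $Kv\leq N/v$ members. As $m$, $r$ and $J$ vary, at most $N^2e^{2^d(M+1)N}$ packings arise. Take $B$ and $c_2$ from Lemma~\ref{l:pack} for this family, and then $V_{i,m}$ from Lemma~\ref{l:weights}.

Call a site $i$ {\em typical} if, for all $m\geq m_0$,
\[ \log V_{i,m}\geq v(\Phi-2\epsilon)\quad\text{and}\quad\sum_{u\in[m]}\ell_*(X_{i+u})\geq v(E\ell_*-\epsilon). \]
Choose $m_0\geq2$ so large that a site is typical with probability greater than $1-\epsilon$, and that for $m\geq m_0$
\[ \max\bigl\{c_2,\ 2\log v,\ \log|B|+2^d\log(2+Mv)\bigr\}\leq\epsilon v. \]
By the ergodic theorem, eventually at least $(1-\epsilon)N$ sites of $[n]$ are typical.

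For $m_0\leq m\leq n$ and $r\in[m]$, consider
\[ \sum_{b^1,\dots,b^K\in B^{[m]}}\ \sum_J\ \prod_{i\in I_r:\,J(i)>0}\frac{V_{i,m}\,e^{-\Delta_i(b^{J(i)})}}{J(i)} . \]
By Lemma~\ref{l:weights}(ii) and $\sum_{j\leq K}1/j\leq1+Mv$, its mean is at most $|B|^{Kv}(2+Mv)^{|I_r|}\leq e^{\epsilon N}$. There are at most $N^2$ pairs $(m,r)$. By Markov's inequality and Borel-Cantelli, eventually all these sums are at most $e^{2\epsilon N}$. Then, for all $m$, $r$, $J$ and $b^1,\dots,b^K$,
\begin{equation}\label{e:conv}
\sum_{i\in I_r:\,J(i)>0}\bigl[\log J(i)+\Delta_i(b^{J(i)})\bigr]\geq\sum_{i\in I_r:\,J(i)>0}\log V_{i,m}-2\epsilon N.
\end{equation}

Fix a realization and an $n$ for which \eqref{e:conv}, the count of typical sites and the bound of Lemma~\ref{l:pack} all hold. Fix $m_0\leq m\leq n$ and any $\nu$. Draw words $\theta^1,\theta^2,\dots$ independently from $\nu$, and put
\[ C_i:=\min_{j\geq1}\bigl[\log j+\Delta_i(\theta^j)\bigr]\geq0. \]
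With respect to this drawing, for $t>0$,
\[ \Prob\{e^{C_i}>t\}=\prod_{j\geq1}\bigl(1-\nu\{te^{-\Delta_i}\geq j\}\bigr)
\leq\exp\Bigl(-\int\lfloor te^{-\Delta_i}\rfloor d\nu\Bigr)\leq\exp\bigl(1-te^{-\phi_i(\nu)}\bigr). \]
Since $\int_0^\infty\min\{1,e^{1-t}\}dt=2$, we get $Ee^{C_i}\leq2e^{\phi_i(\nu)}$, and hence $EC_i\leq\phi_i(\nu)+\log2$. We can therefore fix a list with
\begin{equation}\label{e:list}
\sum_{i\in[n]}C_i\leq\sum_{i\in[n]}\phi_i(\nu)+\epsilon Nv.
\end{equation}
Let $j(i)$ attain the minimum in $C_i$. Comparison with $j=1$ shows that $j(i)\leq e^{Mv}$. Set $J(i)=j(i)$ if $i$ is typical and $j(i)\leq K$, and $J(i)=0$ otherwise.

If $i$ is typical and $J(i)=0$, then $j(i)>N/v^2$, so
\[ C_i\geq\log N-2\log v+v(E\ell_*-\epsilon)\geq v(\tau-2\epsilon). \]
For the other typical sites, work in one class $I_r$ at a time. Let $b^j_u\in B$ minimize $\sum_{t\in S_{j,u}}\ell(X_t,b)$. By Lemma~\ref{l:pack}, replacing each $\theta^j$ by $b^j$ increases the total cost of the sites of $I_r$ with $J(i)>0$ by at most $\epsilon N+c_2N/v\leq2\epsilon N$. So \eqref{e:conv} gives
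\[ \sum_{i\in I_r:\,J(i)>0}C_i\geq\#\{i\in I_r:J(i)>0\}\,v(\tau-2\epsilon)-4\epsilon N. \]
Summing over the $v$ classes and adding the typical sites with $J(i)=0$, we obtain
\[ \sum_{i\in[n]}C_i\geq Nv\bigl[(1-\epsilon)\tau-6\epsilon\bigr]. \]
As $\tau\leq M$ and $\nu$ was arbitrary, \eqref{e:list} now yields \eqref{e:goal}.

\subsection{Proof of Theorem~\ref{t:main}}

Since $R_1(D')<\infty$ for some $D'<D$, the function $F_1$ is finite, and there is an $s_0>0$ with $F_1(s_0)<s_0D$. Dominated convergence, applied with a fixed $Q\in\mathcal Q_1$ of finite cost, gives $F_1(0+)=0$. The functions $F_m$, $\Lambda$ and $\min\{F_m,c+\Lambda\}$ are concave, nondecreasing, nonnegative and bounded by $F_1$. Their increments over intervals of length $\delta$ are thus at most $F_1(\delta)$, so they are equicontinuous. Since $\hat F_{m,n}$ is nonnegative and nondecreasing, Proposition~\ref{p:lag} on finer and finer grids gives, w.p.1,
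\begin{equation}\label{e:us}
\max_{m\leq n}\ \sup_{0\leq s\leq s_0}\bigl|\hat F_{m,n}(s)-\min\{F_m(s),v^{-1}\log N+\Lambda(s)\}\bigr|\to0.
\end{equation}
In particular, eventually $\hat F_{m,n}(s_0)<s_0D$ for all $m\leq n$. Then $\hat R_{m,n}$ is finite at a point to the left of $D$, and so is continuous at $D$. By concavity, $\hat F_{m,n}(s)-sD$ and $F_m(s)-sD$ are negative and decreasing for $s\geq s_0$. The suprema in \eqref{e:dual} and in $T_m$ are nonnegative, so they may be restricted to $s\leq s_0$. Now \eqref{e:us} gives \eqref{e:profile}.

By equicontinuity, $F_m$ converges uniformly on $[0,s_0]$ to
\[ F(s):=\inf_mF_m(s)=\inf_{D'\geq0}[R(D')+sD']. \]
Hence $T_m(D,c)$ converges, uniformly in $c$, to
\[ T(c):=\max_{0\leq s\leq s_0}\bigl[\min\{F(s),c+\Lambda(s)\}-sD\bigr]. \]
This function is continuous, nondecreasing and at most $R(D)$. We have $F(s)-sD=R(D)$ exactly when $|R'(D+)|\leq s\leq|R'(D-)|$, and all such $s$ lie in $[0,s_0]$. Therefore $T(c)=R(D)$ if and only if $c+\Lambda(s)\geq F(s)$ for one such $s$, that is, if and only if $c\geq G(D)$.

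Suppose \eqref{e:thr} holds, and let $\epsilon>0$. Choose $m_0$ such that $T_m$ is within $\epsilon$ of $T$, and $R_m(D)$ within $\epsilon$ of $R(D)$, for $m\geq m_0$. For large $n$, $T_m(D,v^{-1}\log N)$ is then within $3\epsilon$ of $R_m(D)$ for all $m_0\leq m\leq m_n$. For $m<m_0$ the two are equal once $v^{-1}\log N\geq F_1(s_0)$. With \eqref{e:profile} this proves \eqref{e:unif}.

If \eqref{e:thr} fails, then $m_n^{-d}\log N\leq c<G(D)$ along a subsequence. On it $m_n\to\infty$, and by \eqref{e:profile} the upper limit of $\hat R_{m_n,n}(D)$ is at most $T(c)<R(D)$. Since $R_{m_n}\geq R$, \eqref{e:unif} fails too.

\subsection{Proof of Theorem~\ref{t:fixed}}

For each $s>0$ we have $\hat R_{m,n}(D)\geq\hat F_{m,n}(s)-sD$. Apply the first part of Proposition~\ref{p:lag} at all rational $s>0$. The function $F_m$ is either continuous or identically infinite on $(0,\infty)$, so \eqref{e:dual} gives the lower bound. For $D<\Dmin$ that bound is $+\infty$, and for $D>\Dmin$ convergence follows from Theorem~\ref{t:main}.

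\subsection{Proof of Theorem~\ref{t:iff}}

For large $M$ we have $\rho^s\wedge M=s\rho$. Hence (b) and \eqref{e:div} give C2, and (b) implies (c). A memoryless source with a bounded density satisfies \eqref{e:div}, so (c) implies (a).

Suppose (b) fails for the marginal $\mu$. In the notation of the proof of Lemma~\ref{l:exp}, with $\ell=\rho\leq M$, this means that $a:=\sup_ja_j(\mu)<a_\Theta(\mu)$. Take any $D$ strictly between these two numbers. By Markov's inequality, $\alpha_N(X_{[n]})<D$ with probability at least $1-a/D>0$, for every $n$. On that event a single letter meets the distortion constraint, so $\hat R_{1,n}(D)=0$.

On the other hand, if $W$ has first marginal $\mu$ and distortion at most $D$, the product of its marginals has distortion at least $a_\Theta(\mu)$. Pinsker's inequality gives
\[ R_1(D)\geq2(a_\Theta(\mu)-D)^2/M^2>0. \]
Consistency thus fails on a whole interval, so (a) fails.

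\subsection{Alternative Assumptions}\label{s:alt}

We first show that C1 holds if, for each $s$, the functions $e^{-\rho^s(x,\cdot)}$ form a separable set in the supremum norm as $x$ ranges over a set of probability 1. The same is then true of $\ell(x,\cdot)$, where $\ell=\rho^s\wedge M$. Hence there are points $x_1,\dots,x_r$ and a measurable $A'$ with $P(A')\geq1-\epsilon/M$, such that each $\ell(x,\cdot)$ with $x\in A'$ is uniformly within $\epsilon$ of some $\ell(x_j,\cdot)$. Choose a finite $B$ for which the vectors $(\ell(x_j,b))_{j\leq r}$ are $\epsilon$-dense among the vectors $(\ell(x_j,\theta))_{j\leq r}$. Then $g:=3\epsilon+M\ind\{x\notin A'\}$ has the property in C1, and $Eg\leq4\epsilon$.

This covers S4, since the continuous functions on a compact metric space form a separable space. For S1--S3 it suffices to check separability of the functions $e^{-\rho(x,\cdot)}$ on $\hat A$. Indeed, $f\mapsto(\int f^s\,dQ_\theta)_{\theta\in\Theta}$ is continuous in the supremum norm on $[0,1]$-valued functions.

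Under S1 separability is obvious. Under S2, $e^{-f}$ is uniformly continuous, so $x\mapsto e^{-\rho(x,\cdot)}$ is continuous on a separable space. Under S3, the functions $\rho(x,\cdot)\wedge M$, $x\in K$, are continuous and equal $M$ outside one compact set, so they form a separable set. Let $\epsilon\to0$ and $M\to\infty$ along sequences, and use $|e^{-\rho}-e^{-\rho\wedge M}|\leq e^{-M}$.

\end{document}
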